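# On Minimax Behavior of Constant Stepsize Q-Learning for Stochastic Shortest Path Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study on-line Q-learning with a constant stepsize $\alpha$ in finite stochastic shortest path and discounted problems with bounded, continuously distributed costs and finite worst-case value. With diminishing stepsizes, the algorithm is known to minimize expected cost. We prove that with a constant stepsize and vanishing exploration it solves a different problem. With probability one, all but a vanishing fraction of its controls are optimal for the game in which an adversary picks the outcome of every transition. This holds for every $\alpha\in(0,1)$ without discounting, and for every sufficiently small $\alpha$ with discounting. For $\varepsilon$-greedy exploration and $\alpha\to0$, the passage between the two criteria is governed by $\kappa=\lim\alpha\log(1/\varepsilon)$. The algorithm minimizes expected cost when $\kappa$ is small and worst-case cost when $\kappa$ is large, and it minimizes expected cost in every problem if and only if $\kappa=0$.

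## 1 Introduction

In a stochastic shortest path (SSP) problem, a controller steers a Markov chain to a goal state and pays a random cost at each transition. Two criteria are classical. One is the expected total cost [BT91], and we call the controls that minimize it *optimal*. The other is the largest total cost that can occur [Ber19], and we call the controls that minimize it *minimax*. The second criterion depends only on which outcomes are possible, and not on their probabilities. We consider finitely many states and controls, allow a discount factor $\beta\in(0,1]$, and assume the following.

**Assumption 1.1.**

*(i) The one-stage cost of each state-control pair takes values in an interval $[1,\bar c]$ and has a bounded density.*

*(ii) Either $\beta<1$, or some stationary deterministic policy reaches the goal from every state within a bounded number of steps with probability 1 (w.p.1).*

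After a change of variables, this covers all discounted and all finite horizon problems whose costs are bounded and have bounded densities. Costs with atoms can be accommodated by adding arbitrarily small noise. Part (ii) is the condition under which constant stepsize iterates remain bounded. These points are explained in Section 2.

Q-learning (Watkins [Wat89]) was designed for the first criterion. Tsitsiklis [Tsi94] and Yu and Bertsekas [YB13] proved that with Robbins–Monro stepsizes it converges to the optimal Q-factors, however unevenly the components are updated. The key idea of [YB13] is to read the iterates, path by path, as costs in a time-inhomogeneous perturbation of the problem that creates no new transitions. Since the stepsizes diminish, the perturbation eventually becomes small.

The algorithm is often run with a constant stepsize, with controls chosen almost greedily from the current iterate. The perturbation then does not vanish. Every model with the same possible outcomes is imitated from time to time. Existing error bounds suggest that these rare events merely add fluctuations around the optimal solution.

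We show that they determine what is learned. A control that has looked bad once is no longer updated, so the unfavorable perturbations are recorded in the table while the favorable ones are forgotten. Our results are as follows.

- With a fixed stepsize and any exploration scheme that is greedy in the limit and tries every control infinitely often, Q-learning plays minimax controls (Theorem 3.1). The resulting loss in expected cost can be arbitrarily large, however small the stepsize.
- The change of criterion occurs when the exploration rate is of order $e^{-\kappa/\alpha}$, or, without exploration, after about $e^{\kappa/\alpha}$ steps (Theorem 3.2).
- For every $\kappa>0$, the policies in use must withstand all time-inhomogeneous perturbations of relative entropy less than $\kappa$ (Theorem 3.3). For one-stage problems this identifies the criterion exactly. For multistage problems and intermediate $\kappa$ we obtain only this necessary condition.

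Section 2 gives definitions and reviews earlier work. Section 3 contains the theorems and their proofs. We bound the iterates in Section 3.1, treat a fixed stepsize without discounting in Section 3.2, and treat the general case in Section 3.3. Section 4 gives examples.

## 2 Preliminaries

### 2.1 Notation and Definitions

The non-goal states are $S=\{1,\dots,n\}$ and the goal is $0$. State $i$ has a finite control set $U(i)$, and $R$ is the set of pairs $(i,u)$ with $i\in S$, $u\in U(i)$. Applying $(i,u)$ produces an *outcome* $(c,j)$, consisting of a cost and a successor, with law $p_{iu}$. Functions $h$ on $S$ are extended by $h(0)=0$, and vector inequalities are componentwise. By Assumption 1.1(i) there is a constant $M$ such that

$$p_{iu}\{c+\beta h(j)\in I\}\le M|I| \tag{2.1}$$

for all $(i,u)\in R$, all $h$, and all intervals $I$.

When the goal is reached, the system restarts from a fixed distribution $\nu$ on $S$. A stationary deterministic policy $\mu$ thus induces a Markov chain on $S$, and "recurrent under $\mu$" refers to this chain. The problem is *communicating* if each state of $S$ can be reached from each other one under some controls, with restarts allowed. It is *one-stage* if $n=1$ and every transition leads to $0$.

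We now define a family of criteria. For a bounded random variable $X$ let $\Lambda(s)=\log \mathrm E\,e^{sX}$, and put

$$\rho_\kappa(X)=\inf_{\theta>0}\ \frac1\theta\Big(\kappa+\int_0^\theta\frac{\Lambda(s)}{s}\,ds\Big),\qquad 0<\kappa<\infty. \tag{2.2}$$

Let $\rho_0(X)=\mathrm EX$ and $\rho_\infty(X)=\operatorname{ess\,sup}X$. For $0<\kappa<\infty$ let $\rho_{-\kappa}(X)=-\rho_\kappa(-X)$. Each $\rho_\kappa$ is monotone in $X$ and satisfies $\rho_\kappa(\lambda X+b)=\lambda\rho_\kappa(X)+b$ for $\lambda>0$ and $b\in\Re$.

**Lemma 2.1.** *Let $X$ be bounded and not almost surely constant. Then $\rho_\kappa(X)$ is continuous and strictly increasing in $\kappa\in(-\infty,\infty]$. For $0<\kappa<\infty$, the infimum in (2.2) is attained at the unique $\theta$ with*

$$K(\theta):=\int_0^\theta\big(s\Lambda'(s)-\Lambda(s)\big)\frac{ds}{s}=\kappa, \tag{2.3}$$

*and $\rho_\kappa(X)=\Lambda(\theta)/\theta$.*

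*Proof.* The function $s\Lambda'(s)-\Lambda(s)$ is positive and increasing for $s>0$, and it is $O(s^2)$ near $0$. Hence $K$ increases continuously from $0$ to $\infty$. The function minimized in (2.2) has derivative $(K(\theta)-\kappa)/\theta^2$, which gives the minimizer and the minimum. The ratio $\Lambda(\theta)/\theta$ increases strictly and continuously from $\mathrm EX$ to $\operatorname{ess\,sup}X$. Applying the same facts to $-X$ covers $\kappa<0$. □

Consider the equations

$$Q^\kappa(i,u)=\rho_\kappa\big(c+\beta J^\kappa(j)\big),\quad (c,j)\sim p_{iu},\qquad J^\kappa(i)=\min_{u\in U(i)}Q^\kappa(i,u). \tag{2.4}$$

**Lemma 2.2.** *For each $\kappa\in(-\infty,\infty]$, Eq. (2.4) has a unique nonnegative solution. We have $Q^\kappa\ge1$, and $Q^\kappa$ is nondecreasing and continuous in $\kappa$.*

*Proof.* Let $(F_\kappa h)(i)=\min_u\rho_\kappa(c+\beta h(j))$. This mapping is monotone and sup-norm nonexpansive in $h$, and it is nondecreasing and continuous in $\kappa$.

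There is a finite $\bar h\ge 0$ with $F_\infty\bar h\le\bar h$. If $\beta<1$, take $\bar h=\bar c/(1-\beta)$. Otherwise take $\bar c$ times the maximal number of steps to the goal under the policy of Assumption 1.1(ii). The iterates $F_\kappa^k0$ therefore increase to a fixed point, which is nondecreasing in $\kappa$.

Nonnegative fixed points $h,h'$ are at least $1$. Suppose $\lambda=\max_i h(i)/h'(i)>1$. Since $c\ge1$,

$$h=F_\kappa h\le F_\kappa(\lambda h')\le\lambda h'-(\lambda-1),$$

which fails at the maximizing state. This proves uniqueness. Continuity in $\kappa$ follows because the solutions are bounded and every limit of solutions is a solution. □

For $\kappa=0$, Eq. (2.4) is Bellman's equation, and for $\kappa=\infty$ it is its worst-case counterpart. Thus $u$ is *optimal* at $i$ if $Q^0(i,u)=J^0(i)$, and *minimax* at $i$ if $Q^\infty(i,u)=J^\infty(i)$.

We comment on Assumption 1.1(i). Replacing $c$ by $c+\phi(i)-\beta\phi(j)$ and $Q(i,u)$ by $Q(i,u)+\phi(i)$ preserves both (2.4) and the trajectories of Q-learning. Bounded costs can therefore be made at least $1$, by a large constant $\phi$ when $\beta<1$, and by a large multiple of the number of remaining stages in a finite horizon problem.

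If the costs have atoms, the learner may add independent noise, uniform on $[-\eta,\eta]$. This leaves $Q^0$ unchanged and increases $Q^\infty$ by a factor of at most $1+\eta$. For small $\eta$, every minimax control of the new problem is then minimax in the original one.

### 2.2 Q-Learning Algorithm

Fix $\alpha\in(0,1)$ and a deterministic $Q_0\ge0$. (Any $Q_0$ can be made nonnegative by a constant $\phi$ as above.) Let $V_t(i)=\min_uQ_t(i,u)$, and let $\mu_t(i)$ be the minimizing control, with ties broken in a fixed order. At time $t$ the algorithm is at state $i_t$, chooses $u_t$, observes $(c_t,j_t)$, and sets

$$Q_{t+1}(i_t,u_t)=(1-\alpha)Q_t(i_t,u_t)+\alpha\big(c_t+\beta V_t(j_t)\big). \tag{2.5}$$

The other components are unchanged. The next state is $j_t$, or a restart state if $j_t=0$.

We may suppose that at each time an outcome is drawn for every pair in $R$, together with a restart state, and that the algorithm observes only what it uses. Let $\mathcal F_t$ contain $i_t$ and all draws and choices before time $t$. The draws at time $t$ are mutually independent and independent of $(\mathcal F_t,u_t)$.

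Step $t$ is *greedy* if $u_t=\mu_t(i_t)$, and *exploratory* otherwise. Let $N_T$ be the number of exploratory steps before time $T$. Under the $\varepsilon$*-greedy* rule, $u_t$ is drawn uniformly from $U(i_t)$ with probability $\varepsilon$, and otherwise equals $\mu_t(i_t)$.

For $\lambda\ge1$, the inequality $Q_t\le\lambda Q^\infty$ is preserved by (2.5). Hence there is a constant $B$, independent of $\alpha$, such that w.p.1

$$0\le Q_t\le B\quad\text{for all }t,\qquad Q^\infty\le B. \tag{2.6}$$

**Remark 2.1.** Boundedness fails without Assumption 1.1(ii). Suppose that (ii) is violated, the problem is communicating, and the rule is $\varepsilon$-greedy with $\varepsilon>0$. Starting from $\{0\}$, repeatedly adjoin each state having a control whose successors have all been adjoined. The set $S'$ of remaining states is nonempty, and every control at a state of $S'$ has a successor in $S'$. So w.p.1 there are arbitrarily long runs of greedy steps within $S'$. On such a step $V_{t+1}(j_t)\le V_t(j_t)+\alpha c_t$, so the sum of all Q-factors grows by at least

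$$\alpha\big(1-\alpha+V_{t+1}(i_{t+1})-V_t(i_t)\big).$$

Summing over a run shows that $\{Q_t\}$ is unbounded.

We will use the following law of large numbers. If $L$ is fixed and the $\xi_t$ are uniformly bounded and $\mathcal F_{t+L}$-measurable, then

$$\frac1T\sum_{t<T}\big(\xi_t-\mathrm E[\xi_t\mid\mathcal F_t]\big)\to0\quad\text{w.p.1}. \tag{2.7}$$

To see this, split the sum into $L$ martingales with bounded increments.

### 2.3 Long-Run Behavior of Q-Learning: Earlier Results

**Theorem 2.1** ([Tsi94], [YB13]). *Replace $\alpha$ in (2.5) by stepsizes chosen before the outcomes are observed. Suppose that w.p.1, for each pair, the stepsizes used have infinite sum and finite sum of squares. Then under Assumption 1.1, $Q_t\to Q^0$ w.p.1.*

We state this for comparison and do not use it. For a constant stepsize there are error bounds around $Q^0$ under conditions on the sampling of the pairs [BS12, Pen26], and there are descriptions of the steady-state bias [ZX26]. Singh et al. [SCM+26] obtain sublinear regret with decaying exploration and polynomially decaying stepsizes. In all these results the limiting criterion is expected cost. Ayesta et al. [AFJP25] exhibit an instability of constant stepsize Q-learning in infinite state spaces.

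The closest work concerns repeated one-stage decisions. March [Mar96] and Denrell and March [DM01] observed that adaptive sampling produces risk aversion, which they call the *hot stove effect*. Denrell [Den07] computed this effect for logit choice. Sarin and Vahid [SV99] proved that greedy choice based on constant stepsize averages leads to maxmin choices. The phenomenon in Theorem 3.1 is therefore theirs in the one-stage case without exploration. Jehiel and Samet [JS05] studied related valuation rules on game trees. Heger [Heg94] obtained minimax controls in Markov decision processes by changing the update rule.

We know of no earlier result that identifies the limiting criterion of iteration (2.5) in multistage problems under vanishing exploration, or the scale $\alpha\log(1/\varepsilon)$ on which the criterion changes. The difficulty is that each Q-factor is an average of other changing Q-factors, and that a change of control at one state can cut off the visits to another.

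Our upper bound uses the stepsize-weighted empirical models of [YB13]. Our lower bound uses the usual change of measure of large deviations theory [FW98]. The functional (2.2) is a relative of the entropic value-at-risk [AJ12], and (2.4) is a risk-averse Bellman equation in the sense of [Rus10].

## 3 Main Results

Assumption 1.1 is in force throughout this section.

**Theorem 3.1.** *There is $\alpha_0\in(0,1]$, depending only on the problem and equal to $1$ if $\beta=1$, such that the following holds for every $\alpha\in(0,\alpha_0)$. Suppose that w.p.1*

*(i) $\frac1T\sum_{t<T}\big(Q_t(i_t,u_t)-V_t(i_t)\big)\to0$, and*

*(ii) every pair in $R$ is updated infinitely often.*

*Then w.p.1*

$$\frac1T\,\#\{t<T:\ u_t\text{ is not minimax at }i_t\}\to0.$$

*Condition (ii) can be omitted if $Q_0\le Q^\infty$.*

Conditions (i) and (ii) express the usual requirement that the policy be greedy in the limit with infinite exploration [SJLS00]. Condition (i) holds for $\varepsilon_t$-greedy rules with $\varepsilon_t\to0$, and for Boltzmann rules with vanishing temperature.

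To locate the change of criterion, we fix the problem and $Q_0$ and let $\alpha\to0$ in one of two regimes.

**(E)** The problem is communicating, the rule is $\varepsilon_\alpha$-greedy with $\varepsilon_\alpha>0$, and $\alpha\log(1/\varepsilon_\alpha)\to\kappa\in[0,\infty]$. The *frequency* of events $A_t$ is $\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbf P(A_t)$. We put $\bar\kappa=n\kappa$.

**(G)** Every step is greedy, $Q_0\le Q^0$, and the algorithm runs for $T_\alpha$ steps, where $\alpha\log T_\alpha\to\kappa\in(0,\infty]$. The *frequency* of events $A_t$ is $\frac1{T_\alpha}\sum_{t<T_\alpha}\mathbf P(A_t)$. We put $\bar\kappa=\kappa$.

A property holds *typically* if the frequency of its failure tends to $0$ as $\alpha\to0$.

**Theorem 3.2.** *There are constants $0<\kappa_1\le\kappa_2<\infty$, depending only on the problem, such that in both regimes:*

*(a) if $\kappa<\kappa_1$, then typically $\mu_t(i_t)$ is optimal at $i_t$;*

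*(b) if $\kappa>\kappa_2$, then typically $\mu_t(i_t)$ is minimax at $i_t$;*

*(c) in a one-stage problem, for every $\kappa$, typically $\mu_t(1)$ minimizes $\rho_\kappa(c)$, where $c$ is the cost of the control.*

*In regime (E), the conclusion of (a) holds for all problems if and only if $\kappa=0$.*

The proofs have three parts. First, the Q-factors of the non-greedy controls lie below $Q^{\bar\kappa}$, up to a small error. Second, the sum of these Q-factors cannot decrease on a greedy step, which limits how often the greedy policy can change. Third, a rare run of outcomes can push the Q-factor of a vulnerable control above that of a competitor, so frequent use of that control would force too many changes.

### 3.1 Bounds on the Iterates

Fix a nonzero $\gamma\in(-\infty,\infty]$ and a starting time $s$. For each pair let $Z_s(i,u)$ be the mean of $c+\beta J^\gamma(j)$ under $p_{iu}$. For $t\ge s$ let

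$$Z_{t+1}(i_t,u_t)=(1-\alpha)Z_t(i_t,u_t)+\alpha\big(c_t+\beta J^\gamma(j_t)\big), \tag{3.1}$$

with the other components unchanged. Thus $Z_t$ is the weighted empirical model applied to the fixed function $J^\gamma$. W.p.1 we have $1\le Z_t\le Q^\infty\le B$.

Call the interval $[s,t]$ $\gamma$*-regular* if for all $r\in[s,t]$ we have $Z_r\le Q^\gamma$ (when $\gamma>0$) or $Z_r\ge Q^\gamma$ (when $\gamma<0$). W.p.1 every interval is $\infty$-regular.

**Lemma 3.1.** *For finite $\gamma\ne0$, the probability that $[s,s+L]$ is not $\gamma$-regular is at most $CLe^{-|\gamma|/\alpha}$, where $C$ depends only on the problem and $\gamma$.*

*Proof.* Let $\gamma>0$ and fix a pair. Let $X=c+\beta J^\gamma(j)$ for that pair. The outcomes used in its successive updates are i.i.d., because the decision to use an outcome precedes its observation. (If there are only finitely many updates, extend the sequence by independent copies.) After $k$ updates, the component of $Z$ is distributed as

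$$Z=(1-\alpha)^k\mathrm EX+\sum_{l<k}\alpha(1-\alpha)^lX_l,$$

with $X_l$ independent copies of $X$.

Let $\theta$ attain the infimum defining $\rho_\gamma(X)$. Put $s_l=\theta(1-\alpha)^l$ and $\psi(x)=\Lambda(x)/x$. Since $\psi$ is increasing and $\psi\ge\mathrm EX$,

$$\log\mathrm E\,e^{\theta Z/\alpha}\le\sum_{l\ge0}s_l\psi(s_l)=\frac1\alpha\sum_{l\ge0}(s_l-s_{l+1})\psi(s_l)\le\frac1\alpha\int_0^\theta\psi(x)\,dx+\theta\big(\psi(\theta)-\mathrm EX\big).$$

Also $\theta\rho_\gamma(X)=\gamma+\int_0^\theta\psi$. Markov's inequality gives $\mathbf P(Z>\rho_\gamma(X))\le Ce^{-\gamma/\alpha}$. Now sum over $1\le k\le L$ and over the pairs. For $\gamma<0$, use $-X$. □

A *round* is a time interval in which every pair is updated at least $1/\alpha$ times. Put $\omega=1-1/(2B)$.

**Lemma 3.2.** *Suppose that $[s,t]$ is $\gamma$-regular and that $[s,t)$ contains $m$ disjoint rounds.*

*(a) If $\gamma>0$, then $Q_t\le(1+B\omega^m)Q^\gamma$. If also $Q_s\le Q^0$, then $Q_t\le Q^\gamma$.*

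*(b) If $\gamma<0$, then $Q_t\ge(1-\omega^m)Q^\gamma$.*

*Proof.* (a) Suppose $Q_r\le\lambda Z_r$ with $\lambda\ge1$. Regularity gives $V_r\le\lambda J^\gamma$. Since $c_r\ge1$,

$$c_r+\beta V_r(j_r)\le\lambda\big(c_r+\beta J^\gamma(j_r)\big)-(\lambda-1).$$

So the updated component satisfies

$$\lambda Z_{r+1}-Q_{r+1}\ge(1-\alpha)(\lambda Z_r-Q_r)+\alpha(\lambda-1).$$

The inequality $Q\le\lambda Z$ therefore persists. After a round, every component satisfies

$$\lambda Z-Q\ge(\lambda-1)/2\ge(\lambda-1)Z/(2B).$$

Thus each round allows us to multiply $\lambda-1$ by $\omega$. We may start with $\lambda=B$. If $Q_s\le Q^0$, we may start with $\lambda=1$, because $Q^0\le Z_s$.

(b) If $Q_r\ge\lambda Z_r$ with $\lambda\in[0,1]$, the same calculation gives, for the updated component,

$$Q_{r+1}-\lambda Z_{r+1}\ge(1-\alpha)(Q_r-\lambda Z_r)+\alpha(1-\lambda).$$

Start with $\lambda=0$. Each round allows us to multiply $1-\lambda$ by $\omega$. □

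**Proposition 3.1.**

*(a) If w.p.1 every pair is updated infinitely often, then $\limsup_tQ_t\le Q^\infty$ w.p.1.*

*(b) In both regimes, for each $\eta>0$, typically $Q_t\le Q^{\bar\kappa}+\eta$.*

*(c) In regime (E) with $\kappa<\infty$, for each $\eta>0$, typically $Q_t\ge Q^{-\bar\kappa}-\eta$.*

*Proof.* Part (a) is Lemma 3.2(a) with $\gamma=\infty$. For $\kappa=\infty$, part (b) follows from (a) in regime (E), and from $Q_t\le Q^\infty$ in regime (G).

Let $\kappa<\infty$. By Lemma 2.2, choose $\gamma>\bar\kappa$ with $Q^{\pm\gamma}$ within $\eta/2$ of $Q^{\pm\bar\kappa}$. In regime (G), Lemma 3.1 shows that $[0,T_\alpha]$ is $\gamma$-regular with probability tending to $1$, and Lemma 3.2(a) applies.

In regime (E), choose $m$ with $B^2\omega^m\le\eta/2$. Whatever the past, any given pair is updated within the next $n$ steps with probability at least $b\varepsilon_\alpha^n$, for some $b>0$ depending only on the problem. The expected time to complete $m$ rounds is therefore at most

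$$m|R|\lceil1/\alpha\rceil\,\frac{n}{b\varepsilon_\alpha^n}=e^{(\bar\kappa+o(1))/\alpha}.$$

Take $\gamma'\in(\bar\kappa,\gamma)$ and $L=\lceil e^{\gamma'/\alpha}\rceil$. By Markov's inequality and Lemma 3.1, with probability tending to $1$ uniformly in $t\ge L$, the interval $[t-L,t]$ contains $m$ rounds and is both $\gamma$-regular and $(-\gamma)$-regular. Lemma 3.2 gives (b) and (c). □

### 3.2 Minimax Behavior for a Special Case

We prove Theorem 3.1 for $\beta=1$. The first two lemmas hold for all $\beta$ and will be used again.

Call step $t$ a *disturbance* if it is exploratory or if $\mu_{t+1}\ne\mu_t$. Let $D_T$ be the number of disturbances before time $T$. On a greedy step define

$$m_t=\min_{v\ne u_t}Q_t(i_t,v),\qquad\Delta_t=\big(Q_{t+1}(i_t,u_t)-m_t\big)^+,$$

where a minimum over the empty set is $\infty$. For $\zeta>0$, call a disturbance $\zeta$*-slight* if it is a greedy step with $\Delta_t\le\zeta$, and $\zeta$*-strong* otherwise.

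**Lemma 3.3.**

*(a) The number of $\zeta$-strong disturbances before time $T$ is at most $N_T+B(|R|+N_T)/\zeta$.*

*(b) If step $t$ is a $\zeta$-slight disturbance, then $c_t+\beta V_t(j_t)$ lies in an interval of length $\zeta/\alpha$ determined by $\mathcal F_t$. Hence the conditional probability of such a disturbance given $\mathcal F_t$ is at most $M\zeta/\alpha$.*

*Proof.* Consider the sum of the non-greedy Q-factors,

$$\Phi_t=\sum_{(i,u)\in R}Q_t(i,u)-\sum_{i\in S}V_t(i)\ \in\ [0,|R|B].$$

Suppose a greedy step changes the updated component from $x$ to $x'$. Then the minimum at $i_t$ changes from $x$ to $\min\{x',m_t\}$, so

$$\Phi_{t+1}-\Phi_t=\Delta_t\ge0.$$

The sum of all but the smallest of several numbers is 1-Lipschitz in each of them, so an exploratory step lowers $\Phi$ by at most $B$. The $\Delta_t$ of the greedy steps before $T$ therefore sum to at most $B(|R|+N_T)$. This proves (a).

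A greedy step can change the greedy policy only if $x'\ge m_t$. A $\zeta$-slight disturbance thus has $x'\in[m_t,m_t+\zeta]$, and (b) follows from (2.5) and (2.1). □

We next define an *auxiliary process* $(\tilde\imath_l,Y_l)_{l\ge0}$ started at time $t$. It begins with $\tilde\imath_0=i_t$ and $Y_0=0\in\Re^S$, and it follows the fixed policy $\mu=\mu_t$, using the draws of times $t,t+1,\dots$. If $\tilde\imath_l=k$ and $(c,j)$ is the outcome of $(k,\mu(k))$ at time $t+l$, then

$$Y_{l+1}(k)=(1-\alpha)Y_l(k)+\alpha\big(c+\beta Y_l(j)\big), \tag{3.2}$$

with the other components unchanged. The next state is $j$, or the restart state if $j=0$. The conditional law of this process given $\mathcal F_t$ depends only on $(i_t,\mu_t)$.

**Lemma 3.4.** *If none of the steps $t,\dots,t+L-1$ is a disturbance, then $\mu_{t+L}=\mu_t$, $i_{t+L}=\tilde\imath_L$, and*

$$Y_L(k)\le Q_t(k,v)\qquad\text{for all }k\in S,\ v\ne\mu_t(k).$$

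*Proof.* During these steps the two processes have the same states and outcomes. The vector $V_{t+l}$ obeys the monotone recursion (3.2), starting from $V_t\ge0$, so $Y_L\le V_{t+L}$. The non-greedy components are not updated, so $V_{t+L}(k)\le Q_{t+L}(k,v)=Q_t(k,v)$. □

Let $\chi_t$ be the indicator that $\tilde\imath_L$, for the process started at $t$, is transient under $\mu_t$. There are finitely many states and policies, so $\mathrm E[\chi_t\mid\mathcal F_t]\le r_L$ for constants $r_L\to0$ that do not depend on $\alpha$. By Lemma 3.4,

$$\#\{t<T:\ i_t\text{ is transient under }\mu_t\}\le L+LD_T+\sum_{t<T}\chi_t. \tag{3.3}$$

The stepsize enters the proof of Theorem 3.1 through the following property.

**Property (P).** *Whenever $i$ is recurrent under $\mu$ and $\mu(i)$ is not minimax, there are $L$ and $x>J^\infty(i)$ such that the auxiliary process started from $(i,\mu)$ satisfies $\mathbf P(Y_L(i)>x)>0$.*

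**Lemma 3.5.** *If $\beta=1$, then (P) holds for every $\alpha\in(0,1)$.*

*Proof.* Fix $x$ with $J^\infty(i)<x<Q^\infty(i,\mu(i))$. Consider the graph on $S$ of the transitions possible under $\mu$, excluding restarts. In each of two cases we describe a finite run of positive probability after which $Y(i)>x$.

*Case 1: a cycle is reachable from $i$.* Take a simple path $i=k_0,\dots,k_r$ to a state on a simple cycle. Follow the path and go around the cycle $m$ times. Costs are at least $1$, so each tour raises the minimum of $Y$ on the cycle by at least $\alpha$. Hence $Y(k_r)\ge m\alpha$.

Now repeat the following $r$ times: return to $i$, which by recurrence is possible within $n$ steps, and follow the path again. This takes at most $2n^2$ steps. Each step leaves every component at least $1-\alpha$ times its former value. A transition from $k_{l-1}$ to $k_l$ makes $Y(k_{l-1})\ge\alpha Y(k_l)$. So at the end

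$$Y(i)\ge m\,\alpha^{n+1}(1-\alpha)^{2n^2},$$

which exceeds $x$ for large $m$.

*Case 2: no cycle is reachable from $i$.* Fix $\eta>0$. Starting from $k_0=i$, choose $k_{l+1}$ so that, with positive probability, the transition from $k_l$ leads to $k_{l+1}$ at a cost of at least

$$a_l=Q^\infty(k_l,\mu(k_l))-\eta-J^\infty(k_{l+1}).$$

This is possible by (2.4). The path ends at $k_{r+1}=0$ with $r<n$.

Since $i$ is recurrent, the graph contains a path from a possible restart state to $i$. Stopped at its first visit to $i$, this path avoids $k_1,\dots,k_r$, for otherwise $i$ would lie on a cycle. Repeat the episode formed by the two paths. Then $Y(k_l)$ is bounded below by the solution of the recursion

$$y_l\leftarrow(1-\alpha)y_l+\alpha(a_l+y_{l+1}),\qquad y_{r+1}=0.$$

In this recursion $y_0$ converges to $a_0+\dots+a_r\ge Q^\infty(i,\mu(i))-n\eta$, which exceeds $x$ for small $\eta$. □

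**Proposition 3.2.** *The assertion of Theorem 3.1 holds for every $\alpha$ that has property (P).*

*Proof.* All statements below hold w.p.1.

(1) We show that $N_T/T\to0$. Fix $\zeta>0$. By condition (i), only $o(T)$ steps have $Q_t(i_t,u_t)-V_t(i_t)>\zeta$. At any other exploratory step $t$, the components $(i_t,u_t)$ and $(i_t,\mu_t(i_t))$ are within $\zeta$ of each other.

Except for at most $|R|$ such steps, there is a last earlier time $s$ at which one of these two components was updated. That update landed within $\zeta$ of the other component. The time $s$ and the other component together determine $t$. By (2.1), the conditional expected number of other components within $\zeta$ of a newly updated one is at most $2|R|M\zeta/\alpha$. Hence (2.7) gives $\limsup N_T/T\le2|R|M\zeta/\alpha$. Let $\zeta\to0$.

(2) By Lemma 3.3 and (2.7), $\limsup D_T/T\le M\zeta/\alpha$ for every $\zeta>0$. So $D_T/T\to0$.

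(3) By (3.3) and (2.7), the limiting fraction of times at which $i_t$ is transient under $\mu_t$ is at most $r_L$ for every $L$. So it is zero.

(4) Let $i$ be recurrent under $\mu$, with $\mu(i)$ not minimax. Let $v$ be minimax at $i$. Take $L$ and $x$ from (P), and let $b=\mathbf P(Y_L(i)>x)>0$. Put

$$A_t=\{i_t=i,\ \mu_t=\mu,\ Q_t(i,v)\le x\}. \tag{3.4}$$

Let $\xi_t$ be the indicator that $A_t$ occurs and the auxiliary process started at $t$ has $Y_L(i)>x$. By Lemma 3.4, $\xi_t=1$ implies a disturbance in $[t,t+L)$. Therefore

$$\sum_{t<T}\xi_t\le LD_{T+L}=o(T).$$

Since $\mathrm E[\xi_t\mid\mathcal F_t]=b\,1_{A_t}$, Eq. (2.7) gives $\sum_{t<T}1_{A_t}=o(T)$.

Finally, $Q^\infty(i,v)=J^\infty(i)<x$, so $Q_t(i,v)\le x$ for all large $t$. This follows from Proposition 3.1(a) under condition (ii), and from $Q_t\le Q^\infty$ when $Q_0\le Q^\infty$. Thus $(i_t,\mu_t)=(i,\mu)$ at only $o(T)$ times. Summing over the finitely many such $(i,\mu)$, and using (1) and (3), completes the proof. □

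### 3.3 Behavior in General

We now quantify how unlikely a run of outcomes must be to dislodge a policy.

#### 3.3.1 Time-inhomogeneous perturbations

Fix $\mu$ and a recurrent class $\mathcal C$ of $\mu$. A *perturbation* $q$ assigns to each $k\in\mathcal C$ an outcome law $q_k$ whose density with respect to $p_{k\mu(k)}$ is bounded and bounded away from zero. The restart distribution is unchanged. The perturbed chain is irreducible on $\mathcal C$. Let $\pi_q$ be its invariant distribution, and let

$$H(q)=\sum_{k\in\mathcal C}\pi_q(k)\int\log\frac{dq_k}{dp_{k\mu(k)}}\,dq_k$$

be its relative entropy rate. The mean dynamics of (3.2) under $q$ are

$$\dot y(k)=\pi_q(k)\Big(\mathrm E_{q_k}\big[c+\beta y(j)\big]-y(k)\Big),\qquad k\in\mathcal C. \tag{3.5}$$

A *scenario* $\sigma$ is a finite sequence of perturbations $q^1,\dots,q^r$ with durations $\tau_1,\dots,\tau_r>0$. Its entropy is $I(\sigma)=\sum_l\tau_lH(q^l)$. Let $y^\sigma$ be the vector obtained by starting from zero and running (3.5) with each $q^l$ in turn for time $\tau_l$. For $i\in\mathcal C$ and $\kappa\in(0,\infty]$ define

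$$W^\kappa_\mu(i)=\sup\{y^\sigma(i):\ I(\sigma)<\kappa\}.$$

This is the largest cost that $\mu$ can be made to appear to have at $i$, with entropy less than $\kappa$.

**Theorem 3.3.** *In both regimes, if $\kappa>0$, then typically $i_t$ is recurrent under $\mu_t$ and*

$$W^\kappa_{\mu_t}(i_t)\le Q^{\bar\kappa}(i_t,v)\qquad\text{for all }v\ne\mu_t(i_t). \tag{3.6}$$

To realize a scenario, start the auxiliary process at $i\in\mathcal C$ and draw its outcomes from $q^1$ for $\lceil\tau_1/\alpha\rceil$ steps, then from $q^2$ for $\lceil\tau_2/\alpha\rceil$ steps, and so on. Let $L=O(1/\alpha)$ be the total number of steps. Let $\ell$ be the product of the $L$ density ratios along the process, so that the perturbed law is $d\tilde{\mathbf P}=\ell\,d\mathbf P$.

**Lemma 3.6.** *As $\alpha\to0$, we have $Y_L(i)\to y^\sigma(i)$ and $\alpha\log\ell\to I(\sigma)$ in $\tilde{\mathbf P}$-probability.*

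*Proof.* Fix a perturbation. By the ergodic theorem for finite irreducible chains, the average of a bounded function of state and outcome over $b$ steps converges in $L^1$ to its stationary mean as $b\to\infty$, uniformly in the initial state. Applied to the logarithm of the density ratio, this proves the second assertion.

Each step raises $\|Y\|_\infty$ by at most $\alpha\bar c$, so $Y$ stays in a bounded set independent of $\alpha$. Its increment is $\alpha$ times an affine function of $Y$. The coefficients are bounded functions of state and outcome, and their stationary means are the coefficients of (3.5).

Over a block of $b$ steps, the increment of $Y$ thus differs from an Euler step of length $\alpha b$ for (3.5) by a term of expected norm at most $C\alpha b(e_b+\alpha b)$, where $e_b\to0$. By Gronwall's inequality, the expected error at the end of each part of the scenario is $O(e_b+\alpha b)$. Let $\alpha\to0$ and then $b\to\infty$. □

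#### 3.3.2 Proof of Theorem 3.3

Write $\varepsilon=\varepsilon_\alpha$ in regime (E), and $\varepsilon=0$, $T=T_\alpha$ in regime (G). In regime (E) we let $T\to\infty$ before $\alpha\to0$. In both cases the quantity $\delta=\varepsilon+1/T$ satisfies $\alpha\log(1/\delta)\to\kappa>0$.

Lemma 3.3 with $\zeta=\alpha^2$ gives

$$\mathrm ED_T/T\le C\delta/\alpha^2+M\alpha\to0.$$

Take expectations in (3.3), let $\alpha\to0$, and then let $L\to\infty$. It follows that typically $i_t$ is recurrent under $\mu_t$.

Now fix $(i,\mu)$ with $i$ recurrent under $\mu$, and suppose that $W^\kappa_\mu(i)>Q^{\bar\kappa}(i,v)$ for some $v\ne\mu(i)$. Choose a scenario $\sigma$ and finite numbers $x,\kappa'$ with

$$Q^{\bar\kappa}(i,v)<x<y^\sigma(i),\qquad I(\sigma)<\kappa'<\kappa.$$

Define $A_t$ by (3.4). By Proposition 3.1(b), typically $Q_t(i,v)\le x$. So it suffices to show that the frequency of $A_t$ tends to zero.

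Condition on $\mathcal F_t$, on the event $A_t$, and apply the change of measure above to the auxiliary process started at $t$. By Lemma 3.6, with $\tilde{\mathbf P}$-probability $1-o(1)$ we have

$$Y_L(i)>x\qquad\text{and}\qquad\ell\le e^{\kappa'/\alpha}.$$

By Lemma 3.4, the first inequality forces a disturbance in $[t,t+L)$.

Up to the first disturbance, the algorithm and the auxiliary process are at the same state, and a greedy step uses the perturbed outcome. The perturbed laws satisfy (2.1) with a larger constant $M'$. By Lemma 3.3(b), the $\tilde{\mathbf P}$-probability that the first disturbance in $[t,t+L)$ is $\alpha^3$-slight is at most $LM'\alpha^2=O(\alpha)$.

These estimates are uniform in $t$ and in the history. So for small $\alpha$, with $\tilde{\mathbf P}$-probability at least $1/2$, there is an $\alpha^3$-strong disturbance in $[t,t+L)$ and $\ell\le e^{\kappa'/\alpha}$. Returning to $\mathbf P$, we obtain

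$$\mathbf P\big(\text{an }\alpha^3\text{-strong disturbance occurs in }[t,t+L)\ \big|\ \mathcal F_t\big)\ \ge\ \tfrac12e^{-\kappa'/\alpha}\,1_{A_t}.$$

Sum over $t<T$. Each disturbance is counted at most $L$ times, and $\mathrm EN_{T+L}\le\varepsilon(T+L)$. Lemma 3.3(a) yields

$$\frac1T\sum_{t<T}\mathbf P(A_t)\ \le\ 2e^{\kappa'/\alpha}\,\frac LT\,\mathrm E\Big[N_{T+L}+\frac{B(|R|+N_{T+L})}{\alpha^3}\Big]\ \le\ C\alpha^{-5}e^{\kappa'/\alpha}\,\delta.$$

The right-hand side tends to $0$ because $\kappa'<\kappa$. There are finitely many $(i,\mu)$, so the theorem follows. □

#### 3.3.3 Lower bounds on $W^\kappa_\mu$

**Lemma 3.7.** *Let $i$ be recurrent under $\mu$. Then:*

*(a) $W^\kappa_\mu(i)\ge Q^0(i,\mu(i))$ for all $\kappa>0$;*

*(b) $\lim_{\kappa\to\infty}W^\kappa_\mu(i)\ge Q^\infty(i,\mu(i))$;*

*(c) in a one-stage problem, $W^\kappa_\mu(1)\ge Q^\kappa(1,\mu(1))$ for all $\kappa>0$.*

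*Proof.* We prove (a) and (b) together. Let $z\in\{0,\infty\}$ and $\eta\in(0,1/2)$. Choose a perturbation $q$ with

$$\mathrm E_{q_k}\big[c+\beta J^z(j)\big]\ge Q^z(k,\mu(k))-\eta,\qquad k\in\mathcal C.$$

For $z=0$ take the original laws, for which $H(q)=0$. For $z=\infty$ take densities proportional to $\exp\big(\theta(c+\beta J^\infty(j))\big)$ with $\theta$ large.

Put $w(k)=(1-2\eta)Q^z(k,\mu(k))$. Since $w\ge(1-2\eta)J^z$ on $\mathcal C$ and $c\ge1$,

$$\mathrm E_{q_k}[c+\beta w(j)]\ge(1-2\eta)\,\mathrm E_{q_k}[c+\beta J^z(j)]+2\eta\ge w(k)+\eta.$$

For $\lambda\in[0,1]$ it follows that

$$\mathrm E_{q_k}[c+\beta\lambda w(j)]-\lambda w(k)\ge(1-\lambda)+\lambda\eta\ge\eta.$$

Let $\tau_1=\max_kw(k)/(\eta\,\pi_q(k))$. Then $\tau\mapsto(\tau/\tau_1)w$ is a subsolution of (3.5) on $[0,\tau_1]$. The linear system (3.5) has nonnegative off-diagonal coefficients, so its solution from zero is at least $w$ at time $\tau_1$. This scenario has finite entropy, and zero entropy when $z=0$. Letting $\eta\to0$ proves (a) and (b).

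For (c), let $\Lambda$ be the logarithmic moment generating function of the cost of $\mu(1)$. Fix $\kappa'\in(0,\kappa)$ and let $\theta$ solve $K(\theta)=\kappa'$. The law with density proportional to $e^{sc}$ has mean $\Lambda'(s)$ and relative entropy $s\Lambda'(s)-\Lambda(s)$.

At time $\tau\in[0,\tau_1]$, use this law with $s=\theta e^{\tau-\tau_1}$. By (2.3), the total entropy is at most $\kappa'$. Equation (3.5) becomes $\dot y=\Lambda'(s)-y$, so

$$y(\tau_1)=\frac1\theta\int_{\theta e^{-\tau_1}}^{\theta}\Lambda'(s)\,ds\ \longrightarrow\ \frac{\Lambda(\theta)}\theta=\rho_{\kappa'}(c)\qquad\text{as }\tau_1\to\infty.$$

Approximating $s$ uniformly by step functions of $\tau$ gives scenarios with entropy less than $\kappa$ and terminal values arbitrarily close to $y(\tau_1)$. Finally, let $\kappa'\uparrow\kappa$. □

#### 3.3.4 Completion of the proofs

*Proof of Theorem 3.1.* By Proposition 3.2 and Lemma 3.5, it remains to verify (P) for $\beta<1$ and small $\alpha$. Let $i$ be recurrent under $\mu$, with $\mu(i)$ not minimax. By Lemma 3.7(b), there are a scenario $\sigma$ and a number $x$ with $J^\infty(i)<x<y^\sigma(i)$. By Lemma 3.6, $\tilde{\mathbf P}(Y_L(i)>x)>0$ for all small $\alpha$. Since $\tilde{\mathbf P}\ll\mathbf P$, also $\mathbf P(Y_L(i)>x)>0$. There are finitely many $(i,\mu)$, so one $\alpha_0$ serves for all. □

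*Proof of Theorem 3.2.* (a) By Lemma 2.2, choose a finite $\kappa_1>0$ such that

$$Q^{-n\kappa_1}(i,u)>Q^{n\kappa_1}(i,v)$$

whenever $v$ is optimal at $i$ and $u$ is not. Let $\kappa<\kappa_1$. In regime (E), the claim follows from Proposition 3.1(b) and (c). In regime (G), Lemma 3.7(a) shows that a non-optimal greedy control violates (3.6), so Theorem 3.3 applies.

(b) By Lemma 3.7(b), choose a finite $\kappa_2\ge\kappa_1$ such that $W^{\kappa_2}_\mu(i)>J^\infty(i)$ whenever $i$ is recurrent under $\mu$ and $\mu(i)$ is not minimax. A minimax control $v$ has $Q^{\bar\kappa}(i,v)\le J^\infty(i)$. So for $\kappa>\kappa_2$, every such $(i,\mu)$ violates (3.6).

(c) Here $\bar\kappa=\kappa$ and $Q^\kappa(1,u)=\rho_\kappa(c)$. For $\kappa>0$, combine (3.6) with Lemma 3.7(c). For $\kappa=0$, use (a).

For the last assertion, $\kappa=0$ is sufficient by (a). Let $\kappa>0$, let $\xi$ be uniform on $[-1,1]$, and put $r=\rho_\kappa(\xi)>0$. Consider the one-stage problem with two controls, of costs $10+9\xi$ and $10+4r+\xi$. Only the first control is optimal. Their values of $\rho_\kappa$ are $10+9r$ and $10+5r$, so by (c) the second control is typically the greedy one. □

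## 4 Illustrative Examples

**Intermediate criteria.** Let $\xi$ be uniform on $[-1,1]$, and let $r=\rho_\kappa(\xi)$. As $\kappa$ goes from $0$ to $\infty$, $r$ increases continuously from $0$ to $1$. Theorem 3.2(c) gives the following for a one-stage problem with three controls.

| Control | Cost | $\rho_\kappa$ | Typically greedy when |
|---|---|---|---|
| 1 | $10+9\xi$ | $10+9r$ | $r<1/4$ |
| 2 | $11+5\xi$ | $11+5r$ | $1/4<r<3/4$ |
| 3 | $14+\xi$ | $14+r$ | $r>3/4$ |

Control 1 is optimal, control 3 is minimax, and control 2 is neither. In regime (G), a single run passes through all three. It finds the optimal control, uses it for an exponentially long time, and then gives it up.

**An arbitrarily large loss.** Let $\beta=1$ and $n=1$. Control 1 has a cost uniform on $[1,2]$ and reaches the goal with probability $1/2$. Control 2 has a cost uniform on $[x,x+1]$, with $x\ge3$, and always reaches the goal. The optimal expected cost is $3$. However,

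$$Q^\infty(1,2)=x+1<x+3=Q^\infty(1,1).$$

Under the conditions of Theorem 3.1, for every $\alpha\in(0,1)$ and however large $x$ is, the algorithm uses control 2 at all but a vanishing fraction of its steps.

**The restriction on $\alpha$ under discounting.** Let $\beta=1/2$, $n=2$, and $Q_0=0$, with restarts at state 1. Fix $\alpha\in(0,1)$ and a small $\eta>0$, and put $h=1+\eta$ and $x=2-\alpha/4$.

- State 2 has one control, with cost uniform on $[1,h]$. It leads to state 2 or to the goal with equal probabilities.
- At state 1, control 1 leads to state 2 with cost uniform on $[1,h]$.
- At state 1, control 2 leads to the goal with cost uniform on $[x,x+\eta]$.

Then $Q^\infty(1,1)=2h>x+\eta$, so only control 2 is minimax at state 1.

We always have $V_t(2)\le2h$. Whenever the system is at state 1, the last update of state 2, if there was one, came from a transition to the goal. At such times $V_t(2)\le(2-\alpha)h$. Hence, for small $\eta$,

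$$Q_t(1,1)\le(2-\alpha/2)h<x\qquad\text{for all }t.$$

After control 2 has been updated often enough, it is never greedy again. So for $\beta<1$ the constant $\alpha_0$ in Theorem 3.1 must depend on the problem.
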